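# Small decision tables are hard to find: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision table is a decision tree whose questions respect one order on all paths. Zantema and Bodlaender showed that it is NP-complete to decide whether a given table has an equivalent table of at most a given size, even for binary questions and binary results. We give a short proof of this theorem. The vertices and edges of a graph are encoded with one parity bit, after which the size of a smallest table can be counted exactly, level by level. The only result we assume is the NP-completeness of Vertex Cover.

## 1 Introduction

A small example shows what is at stake. A post office accepts a parcel for abroad if it has a customs form, and a domestic parcel if it has a zip code. As a decision table this rule reads as follows, where a dash marks a question that is skipped.

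| | | | | |
|---|---|---|---|---|
| abroad? ($a$) | yes | yes | no | no |
| customs form? ($c$) | yes | no | – | – |
| zip code? ($z$) | – | – | yes | no |
| **accept?** | yes | no | yes | no |

Write $q(T,U)$ for the tree that asks $q$ and continues with $T$ after "yes" and with $U$ after "no". The four columns are then the four paths of the tree $a(c(1,0),z(1,0))$, which contains three questions. A clerk who uses the order $c,a,z$ needs five:
$$c\big(a(1,z(1,0)),\ a(0,z(1,0))\big).$$
So the size of a table depends on the order of its questions.

Zantema and Bodlaender [8, Theorem 14] proved that it is NP-complete to decide whether a table can be replaced by an equivalent one of at most a given size. They reduce Feedback Arc Set to a problem on a family of tables, and then join the family into one table by means of extra questions. Most of their work goes into showing, by inductions with many cases, that the extra questions can be moved to prescribed positions without increasing the size.

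In the proof below no question is ever moved. We use a function that accepts only inputs with an even number of ones. A table for such a function cannot skip a question on an accepted input, so its nodes can be counted level by level, whatever its order. The count turns out to be the min sum vertex cover value of a graph plus a term depending only on the number of vertices. No normal forms, inductions or exchange arguments are needed.

Several ingredients have a history. Counting nodes by prefixes of accepted inputs amounts to measuring a trie, and Comer and Sethi [2] proved that several variants of trie minimization are NP-complete. For decision trees without an order, minimization was shown to be hard in [7]. Koch, Strassle and Tan [6] gave a simpler proof of that result, starting from the function that accepts the characteristic vectors of the edges of a graph. They amplify this function with many copies of the variables, to overcome a gap between their upper and lower bounds. Our function is a variant of their unamplified one. We add the empty set, the single vertices and a parity bit, and for tables the two bounds then coincide. Finally, the hardness of min sum vertex cover is due to Feige, Lovász and Tetali [3]. We include a short proof of it, so that the argument rests on Vertex Cover [5] alone.

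## 2 Basic definitions and properties

We use the terminology of [8]. Let $A$ be a finite set of binary questions, called *attributes*. A *decision tree* over $A$ is a leaf $0$, a leaf $1$, or a term $q(T,U)$ in which $q\in A$ and $T,U$ are decision trees over $A$. The *size* $\#T$ of a tree $T$ counts its internal nodes. The *depth* of a node is its distance from the root.

An *instance* is a map $s:A\to\{0,1\}$. Its *path* starts at the root and, at a node labelled $q$, turns left if $s(q)=1$ and right otherwise. The tree *accepts* $s$ if this path ends in a leaf $1$. Trees $T$ and $U$ are *equivalent*, written $T\simeq U$, if they accept the same instances.

**Definition 1** *A decision tree over $A$ is compatible with a total order $<$ on $A$ if the attributes strictly increase along every path from the root. It is a decision table if it is compatible with some total order.*

Additional attributes never help in finding a small table equivalent to $T$. If $U\simeq T$, then fixing the attributes that do not occur in $T$ to $0$ turns $U$ into an equivalent table that is no larger. Hence we only compare tables over the same set $A$.

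We need one property of tables.

**Lemma 2** *Let $U$ be a decision table over $A$, compatible with $<$, that accepts only instances with an even number of ones. Then the path of every accepted instance tests all attributes of $A$, in increasing order.*

**Proof:** Suppose the path of an accepted instance skips $q$. Changing the value of $q$ gives an instance with the same path and an odd number of ones. This instance is accepted too, a contradiction. The order of the tests follows from compatibility. □

## 3 Comparing tables and vertex orderings

Graphs are finite, simple and undirected, and an edge is a set of two vertices.

**Definition 3** *Let $\sigma=(v_1,\dots,v_n)$ be an ordering of the vertices of a graph $H$. For $0\le t\le n$, let $e_t$ be the number of edges contained in $\{v_1,\dots,v_t\}$. Put*
$$\operatorname{cost}(\sigma)=e_0+e_1+\dots+e_n,\qquad \mu(H)=\min_\sigma \operatorname{cost}(\sigma).$$

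An edge whose later endpoint is $v_i$ contributes $n+1-i$ to the cost. This is the first position at which the reversed ordering meets that edge, so $\mu(H)$ is the min sum vertex cover value studied in [3].

**Theorem 4** *From a graph $H$ with $n$ vertices one can construct in polynomial time a decision table $T$ such that the smallest decision table equivalent to $T$ has size exactly*
$$\binom{n+2}{2}+\mu(H).$$

**Proof:** Call a set of vertices a *face* if it is empty, consists of one vertex, or is an edge. Every subset of a face is a face.

The attributes are the vertices of $H$ and one more attribute $p$. For a face $X$, let $s_X$ be the instance that is $1$ on $X$, is $0$ on the other vertices, and has
$$s_X(p)=|X| \bmod 2.$$
Let $f$ be the function that accepts precisely the instances $s_X$. Each of them has an even number of ones.

For an ordering $\sigma=(v_1,\dots,v_n)$, let $F_t$ be the set of faces contained in $\{v_1,\dots,v_t\}$. Then $|F_t|=1+t+e_t$, so
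$$\sum_{t=0}^{n}|F_t|=\binom{n+2}{2}+\operatorname{cost}(\sigma).\tag{1}$$

*Every ordering gives a table for $f$ of size (1).* Ask $v_1,\dots,v_n,p$ in this order. Stop with result $0$ as soon as the set $X$ of vertices answered by $1$ is not a face. If $p$ is reached, accept exactly when its value is $|X|\bmod 2$. Since subsets of faces are faces, this table represents $f$, and its internal nodes at depth $t$ correspond one-to-one to the members of $F_t$, for $0\le t\le n$.

Let $T$ be this table for an arbitrary ordering. It has $O(n^3)$ nodes and can be written down in polynomial time.

*Every table for $f$ has size at least (1) for some ordering.* Let $U$ represent $f$ and be compatible with $<$. Let $\sigma$ list the vertices as $v_1<\dots<v_n$; the attribute $p$ may be anywhere in the order. Fix $t$ with $0\le t\le n$, and let $X\in F_t$. By Lemma 2 the path of $s_X$ has an internal node at depth $t$, and this node determines the values of $s_X$ on the $t$ smallest attributes. The set of these attributes is
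$$\{v_1,\dots,v_t\}\qquad\text{or}\qquad\{v_1,\dots,v_{t-1},p\}.$$
In the first case the values give $X$. In the second case they give $X\setminus\{v_t\}$ and the parity of $|X|$, and so again $X$. Hence different members of $F_t$ lead to different nodes, and $U$ has at least $|F_t|$ internal nodes at depth $t$. Summing over $t$ gives the bound.

The theorem follows by minimizing (1) over $\sigma$. □

## 4 Minimizing decision tables is hard

It remains to see that $\mu$ is hard to compute. This is known from [3], and the device of adding isolated edges is, as we recall it, also taken from there. A *vertex cover* is a set of vertices that meets every edge.

**Lemma 5** *Let $G$ be a graph with $m$ edges, let $K\ge0$ be an integer, and put $M=Km$. Let $H$ consist of $G$ and $M$ disjoint edges on $2M$ new vertices. Then $G$ has a vertex cover of at most $K$ vertices if and only if $\mu(H)\le B$, where*
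$$B=(1+2+\dots+M)+(K+1)M.$$

**Proof:** Let $C$ be a vertex cover of $G$ with $|C|\le K$. List the vertices of $H$ in three groups:

1. the vertices of $G$ outside $C$, together with one endpoint of each new edge;
2. the other endpoints of the new edges;
3. the vertices of $C$.

The numbers $e_t$ are $0$ in the first group, $1,2,\dots,M$ in the second, and at most $M+m$ in the third. So the cost is at most $(1+\dots+M)+K(M+m)=B$.

Now suppose that $G$ has no such cover. Then every vertex cover of $H$ has at least $M+K+1$ vertices. Take any ordering of the vertices of $H$. The vertices $v_t$ with $e_t>e_{t-1}$ form a vertex cover, since they include the later endpoint of every edge. Hence the nondecreasing sequence of integers $0=e_0,e_1,e_2,\dots$ takes at least $M+K+1$ different positive values. Its sum is therefore at least
$$(1+\dots+M)+(M+1)+\dots+(M+K+1)>B. \qquad\square$$

The theorem of Zantema and Bodlaender now follows.

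**Theorem 6** *The following problem is NP-complete, already for binary attributes and binary results: given a decision table $T$ and a number $k$, is there a decision table $U$ with $U\simeq T$ and $\#U\le k$?*

**Proof:** We first show membership in NP. If $k\ge\#T$, the answer is yes. Otherwise guess a tree $U$ of size at most $k$ over the attributes of $T$, together with an order, and check compatibility. The two tables are inequivalent exactly when some path of $T$ and some path of $U$ end in different results and give no attribute opposite values. Inspecting all pairs of paths takes polynomial time.

For hardness we reduce from Vertex Cover. This problem asks whether a given graph $G=(V,E)$ has a vertex cover of at most $K$ vertices, for a given $0\le K\le|V|$, and it is NP-complete [5]. Form $H$ and $B$ as in Lemma 5, and let $n$ be the number of vertices of $H$. Construct $T$ from $H$ by Theorem 4, and put
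$$k=\binom{n+2}{2}+B.$$
All this takes polynomial time. By Theorem 4, a table $U\simeq T$ with $\#U\le k$ exists if and only if $\mu(H)\le B$. By Lemma 5, this holds if and only if $G$ has a vertex cover of at most $K$ vertices. □

## 5 Concluding remarks

We obtained the NP-completeness theorem of [8], and with it the NP-hardness of constructing a smallest equivalent table, from one exact count. The parity bit has two roles. It forces accepted instances to answer every question. It also supplies the value of the one vertex that it displaces from the first $t$ positions, so the lower bound holds wherever the bit is placed. A related exact formula, with the ordinary vertex cover number, is given by He [4, Proposition 2] for tries of two-element sets. In that model only the elements present in a set are stored, whereas a table also pays for negative answers.

Our lower bound uses that all paths follow one order and that different paths never merge. It therefore does not cover unordered decision trees or ordered binary decision diagrams. For the hardness of minimizing the former see [6, 7], and for the latter see [1].
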